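# Approximate Global Optimization of a Nonconvex Location Problem without Vertex Enumeration: The Exact Exponent for Attraction Functions of Bounded Curvature Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a sum of $n$ convex decreasing attraction functions of convex distances. Polyhedral annexation may need superpolynomially many subproblems for this task even when $n$ points certify the optimal value. We give a randomized method that, with high probability, attains relative error $\varepsilon$ after an expected $\tilde O(n^3\varepsilon^{-2})\,\nu^\kappa$ unconstrained convex subproblems. Here $\nu$ is the size of the smallest certificate with relative tolerance about $\varepsilon/n$. It is at most the number of iterations of any annexation run with that tolerance. We assume that each attraction function is a mixture of functions $g$ for which $-g''/g'$ varies by a factor of at most $\kappa$. Exponential and gravity attraction have $\kappa=1$, and the subproblems are then Fermat–Weber problems. For every $\kappa\ge1$, the exponent $\kappa$ is optimal among algorithms that see the distances only through convex subproblems.

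**Key words.** Facility location, polyhedral annexation, branching process, oracle complexity.

## 1. Introduction

Tuy and Al-Khayyal [19], following Idrissi *et al.* [11], study the problem

$$\max_{x\in R^m}\ \varphi(x):=\sum_{j=1}^n q_j[h_j(x)] \tag{P}$$

where: (A1) each $q_j:R_+\to R_+$ is convex, strictly decreasing and tends to $0$; and (A2) each $h_j:R^m\to R_+$ is convex and tends to $+\infty$ with $|x|$. In location models, $h_j(x)$ is the distance from a facility at $x$ to district $j$, and $q_j$ converts distance into attraction.

Their method works in the space of distance vectors. Put

$$f(t)=\sum_{j=1}^n q_j(t_j),\qquad D=h(R^m),\qquad \tilde D=D+R^n_+ .$$

A polyhedron inside a level set of $f$ is enlarged, one point per iteration, until it covers $\tilde D$. Coverage is tested by solving one Fermat–Weber problem $\min_x\sum_j s_jh_j(x)$ for each facet, that is, for each vertex of the polar polytope. The growth of this vertex set is the difficulty identified in [19], where the practical limit is estimated at $n=20$.

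The cost of annexation thus has two sources: the number of points needed to cover $\tilde D$, and the work of finding them and verifying the covering. The second source looks unavoidable. Testing whether a polyhedron given by inequalities lies in the convex hull of given points is co-NP-complete [7]. We show in Section 2 that there are instances where $n$ points suffice, yet every annexation run with tolerance at most $1/n$ solves $e^{\Omega(\sqrt n)}$ subproblems.

This paper determines how much of the second cost is necessary. The answer depends on a curvature ratio $\kappa\ge1$ of the attraction functions, defined in Section 2. Let $\nu$ be the size of the smallest certificate of the optimal value with a relative tolerance of order $\varepsilon/(n\log(2/\varepsilon))$.

* A location with relative error $\varepsilon$ can be found with high probability by an expected $\tilde O(n^3\varepsilon^{-2})\,\nu^\kappa$ unconstrained convex minimizations, in polynomial storage (Theorem 1). Here $\tilde O$ hides logarithmic factors. The bound does not depend on $m$, and the algorithm is told neither $\nu$ nor a certificate.
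* Among algorithms that learn about $h$ only through convex subproblems, the exponent $\kappa$ cannot be lowered. This holds even for $\varepsilon=1/2$ and with an arbitrary polynomial factor in $n$ (Theorem 2).

The value $\kappa=1$ corresponds to the completely monotone attraction functions, which include the exponential example of [11, 19]. For these, our *total number of subproblems* is within a polynomial factor of the *number of iterations* of the best annexation run at the finer tolerance. The same comparison holds with the number of evaluations of $f$ made by any method that uses only the convexity and monotonicity of $f$.

Later work on (P) and related models uses branch and bound in the location space [5, 20], which suits small $m$. General bounds for low-rank concave minimization and for d.c. cutting planes are exponential in the rank [8, 15]. For a common Euclidean norm and certain common kernels, quasi-polynomial approximation schemes are known [13]. Algorithms have been compared with smallest certificates in Lipschitz optimization [2, 9] and, for two objectives, in the weighted sum method [4]. We know of no published bound for (P) that is polynomial in both $n$ and the certificate size.

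Several ideas are borrowed. The search is a branching process in the spirit of Aldous and Vazirani [1]. Its expected size is an integral of a maximized likelihood, of the kind introduced by Shtarkov [17]; see [14] for its geometry in the Gaussian case. We bound this integral by the method of exponential weights [21] and Pratt's comparison of certainty equivalents [16]. The lower bound hides a point from an oracle, as in [3].

Section 2 defines $\kappa$ and $\nu$. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 proves the lower bound, and Sections 6 and 7 treat limitations and extensions.

## 2. Basic Properties

We write $u_+=\max\{u,0\}$, $\mathbf 1=(1,\dots,1)$, and $e^j$ for the unit vectors.

Fix $\kappa\ge1$. Call $g:R_+\to(0,\infty)$ *elementary* if $g$ tends to $0$, the derivative $g'$ is negative and locally absolutely continuous, and for some *rate* $r>0$

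$$r\le -g''(u)/g'(u)\le\kappa r\qquad\text{for almost all }u\ge0. \tag{1}$$

Let $\mathcal Q_\kappa$ be the class of nonzero mixtures $q=\int g_\theta\,\alpha(d\theta)$ with $q(0)<\infty$, where $\alpha$ is a positive measure and $(g_\theta,r_\theta)$ is a measurable family of elementary functions and their rates. The rates may vary arbitrarily with $\theta$. From now on we assume (A2) and

**(A3)** $q_j\in\mathcal Q_\kappa$ for all $j$.

This implies (A1) and the continuity of $q_j$. Since $\varphi$ is positive, continuous and tends to $0$ at infinity, it attains its maximum. We denote the maximum by $f^*$ and fix $t^*\in D$ with $f(t^*)=f^*$.

**EXAMPLE.** For $\kappa=1$ the elementary functions are the exponentials $we^{-ru}$. By Bernstein's theorem [18], $\mathcal Q_1$ consists of the nonzero completely monotone functions that are continuous on $R_+$ and tend to $0$. It contains the gravity functions $w(c+u)^{-\beta}$ with $w,c,\beta>0$.

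The logit function $w/(1+Ae^{\beta u})$ with $A>1$ satisfies $-q''/q'=\beta(Ae^{\beta u}-1)/(Ae^{\beta u}+1)$. It therefore lies in $\mathcal Q_\kappa$ for $\kappa=(A+1)/(A-1)$.

**PROPOSITION 1.** *If $g$ is elementary with rate $r$, and $b=\kappa r$, then for $u\ge0$*

$$g(u)=\frac{|g'(0)|}{b}\,e^{-bu}+\int_0^\infty e^{-b(u-a)_+}\Big(|g'(a)|-\frac{g''(a)}{b}\Big)\,da. \tag{2}$$

*The density in parentheses is nonnegative, and it vanishes when $\kappa=1$.*

*Proof.* The last sentence follows from (1). With $y=|g'|$, the density is $y+y'/b$. The integral over $[u,\infty)$ equals $g(u)-y(u)/b$. The integral over $[0,u]$ equals $(y(u)-e^{-bu}y(0))/b$. Adding the first term of (2) gives $g(u)$. □

Collect the elementary components of all districts into one family, so that

$$f(t)=\int g_\theta(t_{j(\theta)})\,\alpha(d\theta).$$

Write (2) as $g_\theta(u)=\int e^{-b_\theta(u-a)_+}\rho_\theta(da)$, where $b_\theta=\kappa r_\theta$ and $\rho_\theta$ has an atom at $a=0$. Call a pair $\omega=(\theta,a)$ a *mark*, and put

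$$\phi_\omega(t)=b_\theta\,(t_{j(\theta)}-a)_+,\qquad \psi_\omega=e^{-\phi_\omega},\qquad \rho(d\omega)=\alpha(d\theta)\rho_\theta(da).$$

Each $\phi_\omega$ is convex and nondecreasing, $\rho$ is a finite measure, and

$$f(t)=\int\psi_\omega(t)\,\rho(d\omega)\qquad(t\in R^n_+). \tag{3}$$

We turn to certificates. For $s\in R^n_+$ and $\gamma\ge f^*$, let

$$\mu(s)=\min_{t\in D}\langle s,t\rangle,\qquad C_\gamma(s)=\{p\in R^n_+:\ f(p)+\langle s,p\rangle\le\gamma+\mu(s)\}.$$

A *certificate at level $\gamma$* is a finite measure $\sigma$ on $R^n_+$ such that

$$\sigma(C_\gamma(s))\ge1\qquad\text{for all }s\in R^n_+. \tag{4}$$

Let $\nu(\gamma)$ be the infimum of the total mass $|\sigma|$ over such measures. It is nonincreasing in $\gamma$.

By a *general purpose method with relative error $\delta$* we mean a possibly randomized procedure of the following kind. It may know $D$ completely and compute without limit. It learns the objective $F$ by queries at points of $R^n_+$, each answer depending only on $F$ in an arbitrarily small neighborhood of the point. For every continuous, convex, nonincreasing $F:R^n_+\to R_+$, it returns $\sup_DF$ within relative error $\delta$ with probability at least $2/3$.

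**PROPOSITION 2.** *(a) If $D\subset\operatorname{conv}\{p^1,\dots,p^N\}+R^n_+$, where $p^i\in R^n_+$ and $f(p^i)\le\gamma$, then $\nu(\gamma)\le N$.*

*(b) Let $0<\delta<1$. If a general purpose method with relative error $\delta/3$ makes an expected $N$ queries when $F=f$, then $\nu((1+\delta)f^*)\le3N$.*

*Proof.* (a) For each $s\ge0$, some $p^i$ has $\langle s,p^i\rangle\le\mu(s)$ and hence lies in $C_\gamma(s)$. Put unit mass at every $p^i$.

(b) Let $\gamma=(1+\delta)f^*$ and $F_s(t)=\max\{f(t),\ \gamma+\mu(s)-\langle s,t\rangle\}$. This is an admissible objective with $\sup_DF_s=\gamma$, and it equals $f$ outside the closed set $C_\gamma(s)$. Since $1+\delta/3<(1+\delta)(1-\delta/3)$, no output is correct for both $f$ and $F_s$.

With the same random choices, the two runs coincide until a query falls in $C_\gamma(s)$. The run on $f$ therefore makes such a query with probability at least $1/3$. Let $\sigma(E)$ be three times the expected number of its queries in $E$. □

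We say that the algorithm of [19] is run *with tolerance $\delta\ge0$* if its working level is $1+\delta$ times the incumbent value. If it stops in iteration $N$, its initial constraint and its $N-1$ cuts correspond by polarity to $N$ points as in (a). Thus

$$\nu((1+\delta)f^*)\le N. \tag{5}$$

Here the points are understood to lie in $R^n_+$, where (A3) holds. If negative arguments are used, one translates the origin of $t$ and requires (A3) of the translated functions. For $\kappa=1$, with $q_j$ extended by its integral formula, this is automatic and does not alter the algorithm below.

Any polytope $K\subset R^n_+$ defines an instance of (P) with $m=n$, through

$$h_j(x)=x_j+2\operatorname{dist}_\infty(x,K). \tag{6}$$

These functions are convex and polyhedral, and $h(x)=x$ on $K$. If $y\in K$ is nearest to $x$, then $h_j(x)\ge y_j+\operatorname{dist}_\infty(x,K)$. Hence (A2) holds and $\tilde D=K+R^n_+$.

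The next proposition adapts an argument of Figiel, Lindenstrauss and Milman [6].

**PROPOSITION 3.** *Let $n$ be even, $q_j(u)=e^{-u}$, $v^i=e^{2i-1}-e^{2i}$ and $K=\operatorname{conv}\{\mathbf 1\pm v^i:i\le n/2\}$. Then $\nu(f^*)\le n$, but every terminating annexation run with tolerance at most $1/n$ solves $e^{\Omega(\sqrt n)}$ subproblems.*

*Proof.* The first claim follows from Proposition 2(a). Let $P=\operatorname{conv}\{p^1,\dots,p^N\}+R^n_+$ be the final polyhedron of a run, and let it have $N'$ facets. The run solves at least $\max\{N-1,N'\}$ subproblems. Put

$$Q=\{u:\ \mathbf 1+u\in P,\ \textstyle\sum_ju_j=0\}.$$

We have $ef^*=n-2+e+e^{-1}$ and $f\le(1+1/n)f^*$ on $P$. So every $u\in Q$ satisfies $\sum_j(e^{-u_j}-1+u_j)\le3$. The terms are nonnegative, so $u_j\le4$, and in that range each term is at least $u_j^2/6$. Hence $\|u\|_2^2\le18$ on $Q$. The vertices of $Q$ arise from vertices and edges of $P$, so there are at most $V=N(N+n)$ of them.

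Let $w=\sum_i\pm v^i$ with independent uniform signs. A facet inequality $\langle a,t-\mathbf 1\rangle\le b$ of $P$ has $|\langle a,v^i\rangle|\le b$, because $K\subset P$. Hoeffding's inequality and a union bound give

$$w/\sqrt{n\ln(3N')}\in Q$$

with probability at least $2/3$. Each vertex $u$ of $Q$ has $\sum_i\langle u,v^i\rangle^2\le36$. So, again with probability at least $2/3$,

$$\max_{u\in Q}\langle u,w\rangle\le\sqrt{72\ln(3V)}.$$

Some $w$ has both properties. Since $\langle w,w\rangle=n$, we obtain $n\le72\ln(3N')\ln(3V)$, and the claim follows. □

## 3. Solution Method

For a sequence of marks $S=(\omega_1,\dots,\omega_l)$, let $\psi_S=\psi_{\omega_1}\cdots\psi_{\omega_l}$ and

$$M(S)=\max_{t\in D}\psi_S(t),\qquad M(\emptyset)=1.$$

Computing $M(S)$ means solving the unconstrained convex problem

$$\min_{x\in R^m}\ \sum_{i=1}^l\phi_{\omega_i}(h(x)), \tag{$R(S)$}$$

which has a solution by (A2). When $\kappa=1$ all marks have $a=0$, and $R(S)$ is a Fermat–Weber problem with nonnegative weights. In general it is a Fermat–Weber problem with convex piecewise linear costs. For polyhedral $h_j$ it is a linear program.

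Let $\underline t_j=\min_xh_j(x)$, and let $S\omega$ denote $S$ followed by $\omega$. Since $t\ge\underline t$ on $D$,

$$M(S\omega)\le M(S)\,\psi_\omega(\underline t). \tag{7}$$

Given $\gamma>0$ and a depth $k$, we grow a random *$\gamma$-tree* with root $\emptyset$. A node $S$ of length less than $k$ is processed as follows.

1. Draw a Poisson number of marks, with mean $f(\underline t)/\gamma$, independently from the distribution $\psi_\omega(\underline t)\rho(d\omega)/f(\underline t)$.
2. For each such mark $\omega$, solve $R(S\omega)$. Make $S\omega$ a child of $S$ with probability $M(S\omega)/\big(M(S)\psi_\omega(\underline t)\big)$.

By (3) and (7), these are valid distributions and probabilities. All random choices are independent, and repeated nodes are counted with multiplicity.

**PROPOSITION 4.** *The marks of the children of $S$ form a Poisson process with intensity*

$$\frac{M(S\omega)}{\gamma M(S)}\,\rho(d\omega). \tag{8}$$

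*If $\mathcal T_l$ denotes the nodes of length $l\le k$, then for every measurable $G\ge0$*

$$\mathbb E\sum_{S\in\mathcal T_l}G(S)=\gamma^{-l}\int G(S)M(S)\,\rho^l(dS). \tag{9}$$

*Proof.* The proposed marks form a Poisson process with intensity $\psi_\omega(\underline t)\rho(d\omega)/\gamma$, and independent thinning gives (8). The factors (8) telescope along a path from the root, which gives (9). □

The algorithm lowers $\gamma$ slowly from an upper bound on $f^*$. We shall see that the trees are small while $\gamma\ge f^*$, and that they reach a nearly optimal location once $\gamma$ is close to $f^*$.

**ALGORITHM**

*Initialization.* Given $0<\varepsilon<1$ and $0<\eta\le1/4$, set

$$k=\Big\lceil\frac{2n}{\varepsilon}\ln\frac{4e}{\varepsilon}\Big\rceil,\qquad T=\big\lceil30(k+1)\ln(1/\eta)\big\rceil. \tag{10}$$

Minimize each $h_j$ to obtain $\underline t_j$. Let $\bar x$ be the best of these $n$ minimizers for $\varphi$. Set $\gamma_0=f(\underline t)$.

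*Iteration $i=0,1,\dots$*

*Step 1.* If $\varphi(\bar x)\ge(1-\varepsilon)\gamma_i$, stop and return $\bar x$.

*Step 2.* Grow $T$ independent $\gamma_i$-trees of depth $k$. Whenever a subproblem yields a solution $x$ with $\varphi(x)>\varphi(\bar x)$, replace $\bar x$ by $x$.

*Step 3.* Set $\gamma_{i+1}=e^{-1/k}\gamma_i$ and go to iteration $i+1$.

The initialization ensures that

$$f(\underline t)/n\le\varphi(\bar x)\le f^*\le f(\underline t). \tag{11}$$

Step 2 is executed only when $\gamma_i>\varphi(\bar x)$. Hence processing a node takes at most $n$ subproblems on average.

## 4. Convergence

The first two lemmas bound the size of a tree. The certificate appears only in this analysis.

**LEMMA 1.** *For every probability measure $\lambda$ on $R^n_+$ there are nondecreasing affine functions $\ell_\omega\le\phi_\omega$ such that*

$$\int\Big(\int e^{-\ell_\omega(p)/\kappa}\,\lambda(dp)\Big)^{\kappa}\rho(d\omega)\le\int f\,d\lambda. \tag{12}$$

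*Proof.* Fix $\theta$ and abbreviate $g=g_\theta$, $r=r_\theta$, $b=\kappa r$, $j=j(\theta)$. Define $c\ge0$ by $g(c)=\int g(p_j)\,\lambda(dp)$.

The function $v\mapsto\exp(-rg^{-1}(v))$ has derivative $r/(e^{ru}|g'(u)|)$ at $v=g(u)$. By (1), $e^{ru}|g'(u)|$ is nonincreasing in $u$. Since $g$ is decreasing, the function is concave in $v$. Jensen's inequality gives

$$\int e^{-rp_j}\,\lambda(dp)\le e^{-rc}. \tag{13}$$

For $\omega=(\theta,a)$, take $\ell_\omega(p)=b(p_j-a)$ if $a<c$, and $\ell_\omega=0$ otherwise. In both cases $\ell_\omega\le\phi_\omega$. Since $b/\kappa=r$, (13) shows that in both cases

$$\Big(\int e^{-\ell_\omega/\kappa}\,d\lambda\Big)^\kappa\le e^{-b(c-a)_+}.$$

By (2), the integral of the right side against $\rho_\theta(da)$ is $g(c)=\int g(p_j)\,\lambda(dp)$. Integrating over $\theta$ yields (12). □

**LEMMA 2.** *For all $\gamma\ge f^*$ and $l\ge0$,*

$$\int M(S)\,\rho^l(dS)\le\nu(\gamma)^\kappa\,\gamma^l .$$

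*Proof.* Let $\sigma$ be a certificate at level $\gamma$. We attach a finite nonzero measure $\sigma_S$ to every sequence $S$, starting from $\sigma_\emptyset=\sigma$. Given $\sigma_S$, put

$$\sigma_S^+=e^{(1-f/\gamma)/\kappa}\sigma_S,\qquad\lambda_S=\sigma_S^+/|\sigma_S^+|,\qquad\sigma_{S\omega}=e^{-\ell_{S,\omega}/\kappa}\sigma_S^+,$$

where the $\ell_{S,\omega}$ are the functions of Lemma 1 for $\lambda_S$. The construction is measurable in $(S,\omega)$.

Let $F=\int f\,d\lambda_S$. By Jensen's inequality,

$$|\sigma_S|=|\sigma_S^+|\int e^{(f/\gamma-1)/\kappa}\,d\lambda_S\ge|\sigma_S^+|\,e^{(F/\gamma-1)/\kappa}.$$

Together with (12) and the inequality $ze^{1-z}\le1$, this gives

$$\int|\sigma_{S\omega}|^\kappa\rho(d\omega)\le|\sigma_S^+|^\kappa F\le|\sigma_S|^\kappa Fe^{1-F/\gamma}\le\gamma\,|\sigma_S|^\kappa .$$

By induction,

$$\int|\sigma_S|^\kappa\,\rho^l(dS)\le|\sigma|^\kappa\gamma^l. \tag{14}$$

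It remains to show that $M(S)\le|\sigma_S|^\kappa$. For $l=0$ this holds because $|\sigma|\ge1$. For $l\ge1$, let $L$ be the sum of the $l$ affine functions used along $S$. Then $L\le-\ln\psi_S$, and

$$\sigma_S=\exp\big\{(l-lf/\gamma-L)/\kappa\big\}\,\sigma .$$

Take $s=(\gamma/l)\nabla L\ge0$. Every $p\in C_\gamma(s)$ satisfies

$$l-lf(p)/\gamma-L(p)\ \ge\ -\min_DL\ \ge\ \ln M(S).$$

By (4), $|\sigma_S|\ge M(S)^{1/\kappa}$. Insert this in (14) and take the infimum over $\sigma$. □

The next two lemmas show that a tree finds a good location. Let $\mathbb P^*$ be the law of $k$ independent marks with distribution $\psi_\omega(t^*)\rho(d\omega)/f^*$.

**LEMMA 3.** *There is a set $\mathcal G$ of sequences of length $k$, with $\mathbb P^*(\mathcal G)\ge1/2$, such that for $S\in\mathcal G$ every solution $x$ of $R(S)$ has $\varphi(x)\ge(1-\varepsilon)f^*$.*

*Proof.* Let $\Delta=\varepsilon f^*/(2n)$. To each $t\in R^n_+$ with $f(t)<(1-\varepsilon)f^*$ associate the positive integers $N_j=\lceil q_j(t_j)/\Delta\rceil$ and the point $z$ given by

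$$z_j=\min\{u\ge0:\ q_j(u)\le N_j\Delta\}.$$

Then $z\le t$ and $f(z)\le\Delta\sum_jN_j\le(1-\varepsilon/2)f^*$. In particular $\sum_jN_j\le2n/\varepsilon$. So the set $Z$ of all such points $z$ has at most $\binom{\lfloor2n/\varepsilon\rfloor}{n}\le(2e/\varepsilon)^n$ elements.

Let $\mathcal G$ consist of the $S$ with $\psi_S(z)<\psi_S(t^*)$ for all $z\in Z$. By (3) and (10), for each $z\in Z$,

$$\mathbb E^*\frac{\psi_S(z)}{\psi_S(t^*)}=\Big(\frac{f(z)}{f^*}\Big)^k\le e^{-\varepsilon k/2}\le\Big(\frac{\varepsilon}{4e}\Big)^n .$$

Markov's inequality and a union bound give $\mathbb P^*(\mathcal G)\ge1-2^{-n}$. If $S\in\mathcal G$ and $f(t)<(1-\varepsilon)f^*$, then $\psi_S(t)\le\psi_S(z)<\psi_S(t^*)$. Such a $t$ cannot maximize $\psi_S$ over $D$. □

**LEMMA 4.** *If $0<\gamma\le e^{1/k}f^*$, a $\gamma$-tree contains a node of $\mathcal G$ with probability at least $1/(30(k+1))$.*

*Proof.* If $\gamma<f^*$, keeping each child independently with probability $\gamma/f^*$ turns a $\gamma$-tree into an $f^*$-tree. We may therefore assume $\gamma\ge f^*$.

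Let $U(S)=\psi_S(t^*)/M(S)\in(0,1]$ and $Y_l=\sum_{S\in\mathcal T_l}U(S)$. Condition on the tree up to length $l$. By (8) and (3), the conditional mean of $Y_{l+1}$ is

$$\sum_{S\in\mathcal T_l}\int U(S\omega)\frac{M(S\omega)}{\gamma M(S)}\,\rho(d\omega)=\frac{f^*}{\gamma}\,Y_l\le Y_l .$$

The children form independent Poisson processes, so the conditional variance is the same sum with $U^2$ in place of $U$. It is therefore also at most $Y_l$. Since $Y_0=1$, we obtain $\mathbb EY_l\le1$ and $\mathbb EY_{l+1}^2\le\mathbb EY_l^2+1$. Hence $\mathbb EY_k^2\le k+1$.

Let $Y\le Y_k$ be the contribution of the nodes in $\mathcal G$. By (9),

$$\mathbb EY=(f^*/\gamma)^k\,\mathbb P^*(\mathcal G)\ge1/(2e).$$

The Cauchy–Schwarz inequality gives $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(4e^2(k+1))$, and $4e^2<30$. □

**THEOREM 1.** *Assume (A2) and (A3). Let $k$ and $T$ be given by (10), and let $\nu=\nu((1+1/k)f^*)$. With probability at least $1-\eta$, the algorithm returns $\bar x$ with $\varphi(\bar x)\ge(1-\varepsilon)f^*$. The expected number of convex subproblems is at most*

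$$n+e\,nTk(5+2\ln k)\,\nu^\kappa=\tilde O(n^3\varepsilon^{-2})\,\nu^\kappa .$$

*Proof.* The levels $\gamma_i=e^{-i/k}\gamma_0$ are not random. Let $I$ be the last index with $\gamma_I\ge f^*$. By (11), $0\le I\le k\ln n$.

If the algorithm stops in an iteration $i\le I$, its output is correct. Suppose that Step 2 is executed in an iteration $i\ge I$. Then $\gamma_i\le e^{1/k}f^*$. By Lemmas 3 and 4 and the choice of $T$, this step ends with $\varphi(\bar x)\ge(1-\varepsilon)f^*$ with probability at least $1-\eta$, whatever happened before. In that case the next Step 1 stops the algorithm, because $\gamma_{i+1}<f^*$.

Taking $i=I$ proves the first assertion. It also follows that Step 2 of iteration $I+d$ is executed with probability at most $\eta^d$.

By (9) and Lemma 2, applied at level $(1+1/k)f^*$, the expected number of nodes of length $l\le k$ in a $\gamma_i$-tree is at most

$$\nu^\kappa(1+1/k)^l(f^*/\gamma_i)^l\le e\,\nu^\kappa e^{(i-I)l/k}.$$

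So an execution of Step 2 in iteration $i$ costs on average at most $e\,nT\nu^\kappa A_i$ subproblems, where $A_i=\sum_{l=0}^{k-1}e^{(i-I)l/k}$. Using $1/(1-e^{-z})\le1+1/z$ and $n\le k$, we find

$$\sum_{i=0}^{I}A_i\le I+1+\sum_{l=1}^{k-1}\Big(1+\frac kl\Big)\le2k(1+\ln k),$$

$$\sum_{d\ge1}\eta^dA_{I+d}\le k\sum_{d\ge1}(e/4)^d\le3k .$$

Adding the $n$ initial subproblems completes the proof. □

**COROLLARY 1.** *Assume (A2) and $q_j\in\mathcal Q_1$ for all $j$. The algorithm solves an expected $\tilde O(n^3\varepsilon^{-2})\,N$ Fermat–Weber problems, where $N$ may be any of the following:*

*(a) the number of iterations of any terminating annexation run with tolerance at most $1/k$;*

*(b) the expected number of queries to $f$ made by any general purpose method with relative error $1/(3k)$;*

*(c) the number of vertices of $\tilde D$, if the $h_j$ are polyhedral.*

*Proof.* Combine Theorem 1 with Proposition 2 and (5). □

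In particular, the instances of Proposition 3 are solved to relative error $1/n$ with polynomially many subproblems.

## 5. Optimality of the Exponent

The power $\kappa$ arose in Lemma 1 from the ratio of the two bounds in (1). We now show that it is inherent in the problem.

A *subproblem algorithm* is a possibly randomized procedure that knows the $q_j$ and may compute without limit, but learns about $h$ in only one way. It submits a convex nondecreasing function $\Phi:R^n\to R$ and receives a minimizer $x$ of $\Phi(h(x))$, together with $h(x)$. It must work whichever minimizers are returned. Both our algorithm and that of [19] are of this kind.

**THEOREM 2.** *Let $\kappa\ge1$, $0\le\kappa'<\kappa$ and $C>0$. Suppose that, on every instance satisfying (A2) and (A3), a subproblem algorithm returns a number in $[f^*/2,f^*]$ with probability at least $2/3$. Then there are an integer $N$ and such an instance, with identical $q_j$ and polyhedral $h_j$, for which:*

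*(a) $\tilde D$ has at most $N$ vertices, so that $\nu(f^*)\le N$;*

*(b) for a suitable choice of the returned minimizers, the expected number of subproblems exceeds $Cn^CN^{\kappa'}$.*

*Proof.* Choose an integer $d\ge2$, and then an integer $L\ge1$, such that

$$\chi:=\frac{\kappa(d-1)}{d-1+\kappa}>\kappa',\qquad \chi L>\kappa'L+C. \tag{15}$$

Let $n$ be large, $H=(\ln n)/(d-1+\kappa)$ and $c=dH$.

*The instances.* Let every $q_j$ equal $q(u)=\int_u^\infty y$, where $y$ is continuous, $y(0)=1$, and

$$-y'/y=1\ \text{ on }(0,c-H),\qquad -y'/y=\kappa\ \text{ on }(c-H,\infty).$$

Then $q$ is elementary, $q(0)\le1$ and $y(c)=1/n$. Consequently

$$q(c-v)=\frac{e^{\kappa v}}{\kappa n}\qquad(0\le v\le H). \tag{16}$$

Let $\mathbf 1_A$ be the indicator vector of a set $A$ of districts. Let $K$ be the convex hull of the points

$$(c-1)\mathbf 1\qquad\text{and}\qquad c\mathbf 1-c\mathbf 1_A\quad(|A|=L).$$

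There are $N=\binom nL+1\le2n^L$ of these points. By (16) and convexity, $f\le G:=L+e^\kappa$ on $K$.

For a set $B$ of districts, let $t^B=c\mathbf 1-H\mathbf 1_B$ and $K_B=\operatorname{conv}(K\cup\{t^B\})$. The polytopes $K$ and $K_B$ define instances through (6).

Choose $B$ at random, including each district independently with probability $\pi=6\kappa Ge^{-\kappa H}$. As $n\to\infty$, we have $H\pi\to0$ and $\pi n\to\infty$. Call $B$ *large* if $|B|\ge\pi n/2$. For large $n$ this has probability at least $3/4$. By (16), $f(t^B)\ge3G$ whenever $B$ is large.

*One direction rarely detects $B$.* Say that $s\in R^n_+$ *detects* $B$ if $\langle s,t^B\rangle<\min_{t\in K}\langle s,t\rangle$. The vector $s=0$ detects nothing, so fix $s\ne0$. Write $s(E)=\sum_{j\in E}s_j$, and let $A$ index $L$ largest coordinates of $s$. Detection means

$$s(B)>\max\{d\,s(A),\ \|s\|_1/H\}.$$

In that event $X:=s(B\setminus A)>(1-1/d)\,s(B)$, and so

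$$X>\xi:=\max\{(d-1)s(A),\ \|s\|_1/(2H)\}.$$

The variable $X$ is a sum of independent terms in $[0,\beta]$, where $\beta=\xi/((d-1)L)$, because $s_j\le s(A)/L$ for $j\notin A$. Its mean is at most $\pi\|s\|_1\le2H\pi\xi$. For $z>0$, Chernoff's bound gives

$$\mathbb P(X\ge\xi)\le\exp\Big\{\frac\xi\beta\big(2H\pi(e^z-1)-z\big)\Big\}.$$

Taking $e^z=1/(2H\pi)$, we conclude that every fixed $s$ detects $B$ with probability at most

$$P_0:=(2eH\pi)^{(d-1)L}=n^{-\chi L+o(1)}. \tag{17}$$

*Each subproblem tests one direction.* On the instance $K$, answer a query $\Phi$ with a fixed minimizer $x$ of $\Phi$ over $K$. This is a valid answer, and $h(x)=x$. By optimality, $\Phi$ has a subgradient $s$ at $x$ with $\langle s,t-x\rangle\ge0$ for all $t\in K$. Since $\Phi$ is nondecreasing, $s\ge0$.

If this $s$ does not detect $B$, the same inequality holds on $K_B$. Then $x$ also minimizes $\Phi$ over $K_B$, and we give the same answer on that instance.

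On $K$, a correct output is at most $G$. On $K_B$ with $B$ large, a correct output is at least $3G/2$. With the same random choices, the two runs coincide until a query detects $B$. So for each large $B$, the run on $K$ detects $B$ with probability at least $1/3$.

Let $E$ be the expected number of queries on $K$. These queries are independent of $B$, so averaging over $B$ gives $\frac34\cdot\frac13\le EP_0$. By (15) and (17),

$$E\ge n^{\chi L-o(1)}>Cn^CN^{\kappa'}$$

for large $n$. □

Theorems 1 and 2 show that, for subproblem algorithms on the class $\mathcal Q_\kappa$, the least exponent $a$ in a bound of the form $\operatorname{poly}(n,1/\varepsilon)\,\nu^a$ is exactly $\kappa$. Since $\kappa$ is arbitrary, no bound polynomial in $n$ and $\nu$ holds for such algorithms under (A1) and (A2) alone.

## 6. Discussion

(i) If trees are explored depth first, it suffices to store the incumbent and $O(k)$ marks, values and counters. Apart from the solver, each subproblem requires one evaluation of $\varphi$ and a constant number of random draws. We assume real arithmetic and the ability to sample marks.

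For $q_j(u)=w_je^{-\beta_ju}$, a mark is drawn by choosing district $j$ with probability proportional to $q_j(\underline t_j)$. Its effect is to add $\beta_j$ to the Fermat–Weber weight of that district. For $q_j(u)=w_j(c_j+u)^{-\beta_j}$, the increment is instead a gamma variable with shape $\beta_j$ and rate $c_j+\underline t_j$.

(ii) For $n\ge2$, it suffices to solve each $R(S)$ by a deterministic routine with absolute error $\ln2$. This gives an attained value $\hat M(S)\in[M(S)/2,M(S)]$. Use $\hat M$ in place of $M$, double the Poisson mean, and halve the acceptance probability. Then (8) and (9) hold with $\hat M$.

In Lemma 3, require $\psi_S(z)<\psi_S(t^*)/2$, which fails with probability at most $2^{1-n}$. In Lemma 4 we now have $U\le2$ and $\mathbb EY_k^2\le2k+1$. After doubling $T$, Theorem 1 holds with its bound multiplied by $4$.

(iii) The classes $\mathcal Q_\kappa$ approximate every continuous $q$ satisfying (A1). Let $g$ be the elementary function with $g'(0)=-1$ for which $-g''/g'$ equals $\kappa^{-1/2}$ on $(0,1)$ and $\kappa^{1/2}$ on $(1,\infty)$. Then $|g(u)-(1-u)_+|\le\kappa^{-1/2}$. In the representation $q(u)=\int(a-u)_+\,q''(da)$, replace $(a-u)_+$ by $a\,g(u/a)$. The result is a member of $\mathcal Q_\kappa$ within $\kappa^{-1/2}q(0)$ of $q$.

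(iv) The number $\nu$ may be exponential in $n$, so Theorem 1 is not a polynomial bound for all instances. The algorithm has a probability of error and does not output a certificate. The methods in Corollary 1 are run at a finer tolerance than ours. Methods that exploit the separability of $f$, such as rectangular branch and bound [10], are not general purpose in our sense and can be faster on some instances. Theorem 2 concerns the worst function in $\mathcal Q_\kappa$, and a particular member may admit a smaller exponent. No computational tests are reported.

## 7. Extensions

The proof of Theorem 1 never uses the convexity of the $h_j$. It applies to any set $D\subset R^n_+$ on which $f$ attains its maximum and the subproblems attain their minima. Convexity serves only to make the subproblems easy.

The facility may therefore be confined to a closed region, a network or a finite set of sites. The theorem also covers the problem raised at the end of [19], where several facilities $x^1,\dots,x^p$ are located and district $j$ uses the distance $\min_ih_j(x^i)$. The subproblems are then nonconvex multifacility Fermat–Weber problems. Theorem 1 bounds their number, though not the cost of each.

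Finally, let $\tilde D\subset R^n_+$ be a polyhedron with recession cone $R^n_+$ and $N$ vertices, given by linear inequalities, possibly in additional variables. Under (A3), $f$ can be maximized over $\tilde D$ to relative error $\varepsilon$, with high probability, by an expected $\tilde O(n^3\varepsilon^{-2})N^\kappa$ linear programs. No nondegeneracy is assumed. By contrast, the vertices of a general polyhedron cannot be listed in time polynomial in the input size and their number unless P = NP [12].
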